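\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\title[Forward Euler and a Sharp Noise Threshold]{Forward Euler for Wasserstein Gradient Flows:\\ A Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{abstract}
Forward Euler with the exact score need not approximate the Wasserstein gradient flow of the Kullback--Leibler divergence. We keep the functional unchanged, assign a fraction $\theta$ of the time to Langevin noise, and determine how large $\theta$ must be. On the torus, for a smooth positive target and constant steps, the threshold is $\theta_*=1/(1+a_*)=0.2178\ldots$, where $\ln a_*=1+1/a_*$. Above it, the scheme converges at first order, uniformly in time, from smooth positive data. If the drift is clipped at a small multiple of the noise amplitude, it converges from every square-integrable density. Below it, convergence in total variation, uniformly on $[0,T]$, fails for generic smooth positive data, although every iterate is analytic. With suitable periodic step sizes, every $\theta>0$ suffices for smooth positive data. On $\R^d$, for convex $C^2$ potentials with bounded Hessian and $\theta\ge1/2$, the unclipped constant-step scheme converges from every law with finite second moment.
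\end{abstract}

\maketitle

\section{Introduction}

Sampling from a density $\rho^*=e^{-U}$ amounts to minimizing the Kullback--Leibler (KL) divergence $F[\rho]=\KL[\rho|\rho^*]$ over probability measures. In the Wasserstein metric, the gradient flow of $F$ is the Fokker--Planck equation~\cite{JKO}
\begin{equation}\label{eqn:GF}
\partial_t\bar\rho_t=\nabla\cdot\Big(\bar\rho_t\nabla\ln\frac{\bar\rho_t}{\rho^*}\Big)=\Delta\bar\rho_t+\nabla\cdot(\bar\rho_t\nabla U)=:\cL\bar\rho_t\,.
\end{equation}
Its forward Euler (FE) discretization moves each particle deterministically:
\begin{equation}\label{eqn:FE}
X_{n+1}=X_n-h_n\nabla\ln\frac{\rho_n}{\rho^*}(X_n)\,,\qquad \rho_n=\operatorname{Law}(X_n)\,.
\end{equation}
Xu and Li~\cite{XL} showed that~\eqref{eqn:FE} can fail. For a Gaussian target, they found an initial density for which $F[\rho_n]>0.019$ for every $n$ and all step sizes in $(0,1)$. They trace the failure to a loss of two derivatives per step, and they repair the method by replacing $F$ with a mollified functional.

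Derivatives can also be restored without changing $F$. The Langevin diffusion has the same marginals as~\eqref{eqn:GF}, so one may combine each FE step with a Langevin step of length $\tau$:
\begin{equation}\label{eqn:scheme_X}
X_{n+1}=X_n-h_n\nabla\ln\frac{\rho_n}{\rho^*}(X_n)-\tau\nabla U(X_n)+\sqrt{2\tau}\,Z_{n+1}\,,
\end{equation}
with independent standard Gaussians $Z_n$. This step is explicit and advances time by $h_n+\tau$. For $h_n\equiv h$, the \emph{noise fraction} $\theta=\tau/(h+\tau)$ interpolates between FE, at $\theta=0$, and the unadjusted Langevin algorithm, at $\theta=1$. For every $\theta>0$ the iterates are positive and analytic, so the Wasserstein gradient exists at every step. We ask how close to the deterministic method one can get.

\medskip
\begin{center}
\textbf{Main Question:}\quad\emph{How much noise does~\eqref{eqn:scheme_X} need to approximate~\eqref{eqn:GF}?}
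\end{center}
\medskip

For constant steps the answer is a universal number:
\begin{equation}\label{eqn:threshold}
\theta_*=\frac1{1+a_*}=0.2178\ldots\,,\qquad\text{where}\quad \ln a_*=1+\frac1{a_*}\,,\quad a_*=3.5911\ldots
\end{equation}
We prove the following on the torus, in every dimension and for every smooth $U$.
\begin{enumerate}
\item If $0<\theta<\theta_*$, then for generic smooth positive data the maximal total variation error on $[0,T]$ does not tend to zero, however small $T$ is (Theorem~\ref{thm:generic}). For the uniform target, there are also orbits with arbitrarily small steps whose KL divergence equals a fixed positive constant forever (Theorem~\ref{thm:period}).
\item If $\theta>\theta_*$, the scheme converges at first order, uniformly for $t\in[0,\infty)$, from positive data in $C^{d+6}$ (Theorem~\ref{thm:smooth}).
\item If $\theta>\theta_*$ and the drift is clipped at a small fixed multiple of $\sqrt\tau$, the scheme converges from \emph{every} square-integrable density, with jumps and vacuum allowed. On finite time intervals this extends to uniformly parabolic nonlinear diffusions (Theorem~\ref{thm:rough}).
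\item With suitable periodic step sizes, (2) holds for every $\theta>0$. The period needed is of order $1/\theta$. As the steps shrink, the particles follow the deterministic trajectories of~\eqref{eqn:GF} within $O(\sqrt\theta)$ on finite time intervals (Lemma~\ref{lem:lambda} and Corollary~\ref{cor:paths}).
\end{enumerate}
On $\R^d$, for convex $U\in C^2$ with bounded Hessian and $\theta\ge1/2$, neither clipping nor regularity of the data is needed. The bounds then have the same form as those known for the Langevin algorithm (Theorem~\ref{thm:Rd}). This covers the target and initial density of the counterexample quoted above.

\subsection{Brief overview}
Linearized at a uniform density, one step multiplies the frequency $\xi$ by
\[
\lambda(z)=e^{-z}(1-az)\,,\qquad z=\tau|\xi|^2\,,\quad a=h/\tau\,.
\]
Noise damps the very high frequencies that cause the loss of derivatives. If $a>a_*$, however, it leaves a band $|\xi|\sim\tau^{-1/2}$ on which $\lambda<-1$. So restoring regularity is not enough to repair FE. Statements (1), (2) and (4) show that $\lambda$ governs the nonlinear scheme on smooth data.

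Statement (3) cannot be obtained by linearizing, since the density may vanish and the push-forward map may fold. Its proof rests on two observations. First, the clipped flux is the unclipped flux times a factor in $[0,1]$. This factor is rough and depends on the solution, so we treat it as an arbitrary measurable coefficient. Second, if the density is recorded \emph{halfway through the noise step}, the leading part of the update is self-adjoint for every such coefficient. It is also squeezed between two Fourier multipliers. The $L^2$ norm of the halfway density therefore controls all coefficients at once, in the full range $a<a_*$.

\subsection{Related works}
The closest work is~\cite{XL}. Cavagnari, Savar\'e and Sodini~\cite{CSS1} prove convergence of explicit Euler schemes for dissipative vector fields when the discrete velocities stay bounded. Ta, Chu and Tran~\cite{TCT} study~\eqref{eqn:FE} within restricted classes of measures. We assume nothing about the iterates. Other approaches treat the entropy implicitly~\cite{JKO,SKL}, or mollify the functional or the velocity~\cite{ABPR,CCP,CESW}. Mollification has a structural cost: for $d\ge2$, relative entropy is not a variational limit of continuous geodesically convex functionals~\cite{CSS2}.

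Trading score drift for noise is standard in diffusion models~\cite{Karras}, where the score is fixed in advance and is not fed back from the iterates. Noise has also been added to kernel particle methods~\cite{SPOS}. At the linear level, our scheme is an integrating-factor Euler method~\cite{Lawson} with a Laplacian added and subtracted, as in~\cite{DD}. The passage from linear stability to convergence for smooth solutions follows the principle of Strang~\cite{Strang}, and the instability proof follows that of Grenier~\cite{Grenier}. Our periodic steps are a Laguerre version of Chebyshev super-time-stepping~\cite{AAG}. Drift truncation appears in~\cite{RT}. The proof on $\R^d$ extends the argument of Durmus, Majewski and Miasojedow~\cite{DMM} for $\theta=1$.

\section{Basics and notations}

\subsection{The scheme}
Until Section~\ref{sec:Rd} we work on $\T^d=\R^d/\mathbb Z^d$, with $U\in C^\infty(\T^d)$ and $0<\tau\le1$. Let $P_t=e^{t\Delta}$. A \emph{schedule} is a fixed $s$-periodic sequence $a_n\ge0$, with mean $\bar a$. We set
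\[
h_n=a_n\tau\,,\qquad t_n=\sum_{k<n}(1+a_k)\tau\,,\qquad\theta=\frac1{1+\bar a}\,.
\]
To allow any initial law $\mu_0$, we start with the noise. In terms of laws, \eqref{eqn:scheme_X} is
\begin{equation}\label{eqn:scheme}
\rho_n=P_\tau\mu_n\,,\qquad\mu_{n+1}=(\Id+u_n)_\#\rho_n\,,\qquad u_n=-\tau\kappa_n\frac{j_n[\rho_n]}{\rho_n}\,,
\end{equation}
with $\kappa_n=1$ and
\[
j_n[\rho]=a_n\nabla\rho+(1+a_n)\rho\nabla U\,.
\]
\emph{Clipping at level $\eta\in(0,\infty]$} means taking
\[
\kappa_n=\min\Big\{1,\frac{\eta\rho_n}{\sqrt\tau\,|j_n[\rho_n]|}\Big\}\,,\qquad\text{so that}\quad|u_n|\le\eta\sqrt\tau\,.
\]
Thus $\eta=\infty$ is the unclipped scheme. The exact solution from $\mu_0$ is denoted by $\bar\rho_t$. Constants $C,c>0$ never depend on $\tau$ or $n$.

The operator $\cL$ is elliptic and self-adjoint in $L^2(1/\rho^*)$, with a spectral gap. Hence $e^{t\cL}$ is bounded on every Sobolev space $H^r$, uniformly in $t\geq0$, and decays exponentially on functions of mean zero.

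\subsection{The amplification factor}
For a frequency $\xi\in2\pi\mathbb Z^d$ we always write
\[
z=\tau|\xi|^2\,,\qquad\zeta=\min\{1,z\}\,.
\]
Let $\lambda_n(z)=e^{-z}(1-a_nz)$ and $\lambda=\lambda_0\cdots\lambda_{s-1}$. The same symbols denote the corresponding Fourier multipliers.

\begin{definition}
A schedule is \emph{stable} if $|\lambda(z)|<1$ for all $z>0$. It is \emph{unstable} if $|\lambda(z)|>1$ for some $z>0$.
\end{definition}

Since $\lambda'(0)<0$ and $\lambda(\infty)=0$, a stable schedule satisfies
\begin{equation}\label{eqn:decay}
|\lambda_k(z)\cdots\lambda_{n-1}(z)|\le Ce^{-c(n-k)\zeta}\,,\qquad k\le n\,.
\end{equation}

\begin{lemma}\label{lem:lambda}
\begin{enumerate}
\item A constant schedule is stable if $\theta>\theta_*$ and unstable if $\theta<\theta_*$.
\item If $\theta>1/(2s+1)$, there is a stable $s$-periodic schedule with noise fraction $\theta$.
\item If $\theta<1/(8s)$, every $s$-periodic schedule with noise fraction $\theta$ is unstable.
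\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case $a=0$ is clear. For $a>0$, the function $e^{-z}(1-az)$ decreases from $1$ to $-ae^{-1-1/a}$, attained at $z=1+1/a$, and then increases to $0$. The quantity $ae^{-1-1/a}$ increases with $a$ and equals $1$ at $a_*$.

(2) The Laguerre polynomial $L_s$ has positive zeros $x_0,\dots,x_{s-1}$. It satisfies $L_s(0)=1$, $L_s'(0)=-s$, and $|L_s(x)|\le e^{x/2}$ for $x\ge0$~\cite[(7.21.3)]{Szego}. The numbers $a_n=\bar a/x_n$ therefore have mean $\bar a$ and give $\lambda(z)=e^{-sz}L_s(\bar az)$. This is stable if $\bar a<2s$.

(3) Suppose $|\lambda|\le1$. The polynomial $q(z)=(1-z)^s\prod_{n<s}(1-a_nz)$ has degree at most $2s$, and $|q|\le|\lambda|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $s/\theta=|q'(0)|\le2(2s)^2$.
\end{proof}

\subsection{One step in Fourier variables}
For $p\geq0$ define the weighted Wiener norms
\[
\|f\|_{A^p}=\sum_\xi(1+|\xi|)^p|\hat f(\xi)|\,,\qquad\|f\|_{A^p_\tau}=\sum_\xi(1+\sqrt z)(1+|\xi|)^p|\hat f(\xi)|\,.
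\]
We omit $p$ when it is zero. Each $A^p$ is a Banach algebra, and $\|f\|_{L^\infty}\le\|f\|_A$.

For a smooth $\rho>0$, put $v=-\sqrt\tau\,j_n[\rho]/\rho$. The unclipped step is $\Phi_n(\rho)=P_\tau(\Id+\sqrt\tau v)_\#\rho$. Its Fourier coefficients are $e^{-z}\int e^{-i\xi\cdot(x+\sqrt\tau v)}\rho\,dx$, whether or not the map is injective. Expanding the exponential gives
\begin{equation}\label{eqn:split}
\Phi_n(\rho)=\lambda_n\rho+M_n\rho+N_n(\rho)\,,\qquad M_n\rho=(1+a_n)\tau P_\tau\nabla\cdot(\rho\nabla U)\,,
\end{equation}
where
\begin{equation}\label{eqn:N}
\widehat{N_n(\rho)}(\xi)=e^{-z}\sum_{q\ge2}\frac{(-i\sqrt\tau)^q}{q!}\,\xi^{\otimes q}:\widehat{\rho v^{\otimes q}}(\xi)\,.
\end{equation}
We have $\|M_nf\|_{A^p_\tau}\le C\sqrt\tau\|f\|_{A^p}$. For $q\ge2$ we also have $z^{q/2}/q!\le ze^{\sqrt z}$, so
\begin{equation}\label{eqn:Nbound}
(1+\sqrt z)\big|\widehat{N_n(\rho)}(\xi)\big|\le C\zeta\sum_{q\ge2}\big|\widehat{\rho v^{\otimes q}}(\xi)\big|\,.
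\end{equation}
The same bound holds for differences.

\begin{lemma}\label{lem:N}
Let $\mu$ be a smooth positive density with $\|\mu\|_{A^p},\|1/\mu\|_{A^p}\le K$. There is $C_K$, depending only on $K,p,d,U$ and the schedule, with the following property. Suppose $\sqrt\tau\|\mu\|_{A^{p+1}}\le\sigma\le1/C_K$, and let $\rho,\rho'$ be smooth real functions within distance $\sigma$ of $\mu$ in $A^p_\tau$. Then they are positive, $|v|\le C_K\sigma$, and
\[
\|N_n(\rho)\|_{A^p_\tau}\le C_K\sigma^2\,,\qquad\|N_n(\rho)-N_n(\rho')\|_{A^p_\tau}\le C_K\sigma\|\rho-\rho'\|_{A^p_\tau}\,.
\]
\end{lemma}

\begin{proof}
For $\sigma\le1/(2K)$ we have $\rho>0$, and a Neumann series gives $\|1/\rho\|_{A^p}\le2K$. Writing $\rho=\mu+(\rho-\mu)$ gives $\sqrt\tau\|j_n[\rho]\|_{A^p}\le C\sigma$. Hence $\|v\|_{A^p}\le CK\sigma\le1/2$ when $C_K$ is large. The identity
\[
v-v'=-\frac{\sqrt\tau\,j_n[\rho-\rho']+v'(\rho-\rho')}{\rho}
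\]
gives $\|v-v'\|_{A^p}\le CK\|\rho-\rho'\|_{A^p_\tau}$. Now multiply~\eqref{eqn:Nbound} by $(1+|\xi|)^p$, sum over $\xi$, and sum the geometric series in $q$.
\end{proof}

\section{Breakdown below the threshold}

\subsection{The failure is generic}
Give the smooth positive probability densities the $C^\infty$ topology. They form a Baire space.

\begin{theorem}\label{thm:generic}
Let the schedule be unstable, and let $\eta\in(0,\infty]$. For a residual set of smooth positive initial densities on $\T^d$,
\[
\inf_{T>0}\ \limsup_{\tau\to0}\ \max_{t_n\le T}\|\rho_n-\bar\rho_{t_n}\|_{L^1}>0\,.
\]
In particular, this holds for constant steps with $0<\theta<\theta_*$.
\end{theorem}

\begin{proof}
The sets $\mathcal O_K=\{\mu:\|\mu\|_A,\|1/\mu\|_A<K\}$, $K\in\mathbb N$, are open and cover the space. Fix $\mu\in\mathcal O_K$ and an integer $m\ge1$, and put $p=2m+2$. We construct a perturbation that is small in $C^m$ and causes an error whose size depends on $\mu$ and $m$ only through $K$. Below, $C$ may depend on $\mu$ and $m$, while $C_0$, $C_1$ and $C_K$ do not.

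Let $\xi_\tau$ maximize $|\lambda(\tau|\xi|^2)|$ over $2\pi\mathbb Z^d$, and denote the maximum by $\Lambda_\tau^s$. As $\tau\to0$, $\Lambda_\tau$ tends to a limit larger than $1$, and $z_\tau=\tau|\xi_\tau|^2$ stays in a compact subset of $(0,\infty)$. Moreover,
\begin{equation}\label{eqn:growth}
\sup_\xi|\lambda_k\cdots\lambda_{n-1}|\le C_0\Lambda_\tau^{n-k}\,.
\end{equation}
Let $n_*$ be the least multiple of $s$ with $\Lambda_\tau^{-n_*}\le\tau^m$. Then $n_*\le C\ln(1/\tau)$ for small $\tau$.

\emph{Step 1: an approximate orbit without unstable frequencies.}
Let $\Pi$ project onto the frequencies with $z\le1/\max_na_n$. On these, $|\lambda_n|\le1$. Define
\[
r_0=\Pi P_\tau\mu\,,\qquad r_{n+1}=\Pi\Phi_n(r_n)\,,\qquad d_n=\|r_n-\mu\|_{A^p_\tau}\,.
\]
Smoothness of $\mu$ gives $d_0\le C\tau$ and $\|\Pi\lambda_n\mu-\mu\|_{A^p_\tau}\le C\tau$. If $d_n\le\tau^{1/4}$, then~\eqref{eqn:split} and Lemma~\ref{lem:N} give $d_{n+1}\le d_n+C\sqrt\tau$. For small $\tau$, it follows that $d_n\le\tau^{1/4}$ for all $n\le n_*$. In particular, $\Phi_n(r_n)$ is bounded in $A^p_\tau$, and so
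\[
\|P_\tau\mu-r_0\|_{A_\tau}+\|\Phi_n(r_n)-r_{n+1}\|_{A_\tau}\le C\tau^{p/2}=C\tau^{m+1}\,.
\]

\emph{Step 2: growth of one mode.}
Let $\epsilon_n=\epsilon\Lambda_\tau^{n-n_*}$, with $\epsilon>0$ to be chosen. Start the scheme from
\[
\mu'=\mu+\epsilon_0e^{z_\tau}\cos(\xi_\tau\cdot x)\,,\qquad\text{so that}\quad\|\mu'-\mu\|_{C^m}\le C\tau^{m/2}\,.
\]
Put $e_n=\rho_n-r_n$ and $\ell_n=\epsilon_0\prod_{k<n}\lambda_k(z_\tau)\cos(\xi_\tau\cdot x)$. Then $\|\ell_n\|_{A_\tau}\le C_1\epsilon_n$. We claim that
\begin{equation}\label{eqn:claim}
\|e_n-\ell_n\|_{A_\tau}\le\epsilon_n/4\,,\qquad n\le n_*\,.
\end{equation}
Suppose this holds at all indices $k<n$. Apply Lemma~\ref{lem:N} with $p=0$ and $\sigma=(C_1+1)\epsilon_k+\tau^{1/4}$. If $\epsilon$ is small in terms of $K$ and $\eta$, and $\tau$ is small, then clipping is inactive and
\[
\|e_{k+1}-\lambda_ke_k\|_{A_\tau}\le C_K\epsilon_k^2+C\tau^{1/4}\epsilon_k+C\tau^{m+1}\,.
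\]
Duhamel's formula, \eqref{eqn:growth} and $\tau^m\le C\Lambda_\tau^{-n_*}$ now give
\[
\|e_n-\ell_n\|_{A_\tau}\le\big(C_K\epsilon+Cn_*\tau^{1/4}+C\tau/\epsilon\big)\epsilon_n\,.
\]
Fix $\epsilon$ with $C_K\epsilon\le1/8$, and then take $\tau$ small. This proves~\eqref{eqn:claim}.

Since $\ell_{n_*}=\pm\epsilon\cos(\xi_\tau\cdot x)$, we obtain $\|e_{n_*}\|_{L^1}\ge(2/\pi-1/4)\epsilon>\epsilon/3$. As $\tau\to0$, we have $t_{n_*}\to0$. Both $r_{n_*}$ and the exact solution from $\mu'$ at time $t_{n_*}$ tend to $\mu$ in $L^1$. The error at step $n_*$ therefore exceeds $c_K:=\epsilon/4$ for small $\tau$.

\emph{Step 3: category.}
Let $\mathcal G_{K,i}\subset\mathcal O_K$ consist of the data whose error exceeds $c_K$ for some $\tau<1/i$ and some $t_n<1/i$. This set is open: the exact solution depends continuously on the data, and each step of~\eqref{eqn:scheme} is continuous for weak convergence of $\mu_n$. Since $\mu$ and $m$ were arbitrary, it is dense in $\mathcal O_K$. The conclusion holds outside the meagre set $\bigcup_{K,i}(\mathcal O_K\setminus\mathcal G_{K,i})$.
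\end{proof}

\subsection{Oscillations that persist}
The error just constructed appears after a short time. The next example shows that an error of fixed size can last forever.

\begin{theorem}\label{thm:period}
Let $\rho^*\equiv1$ on $\T^d$, let the steps be constant with $0<\theta<\theta_*$, and let $\eta\in(0,\infty]$. There are $c>0$ and $\tau_k\to0$ such that, for each $k$, the scheme with $\tau=\tau_k$ has an orbit of period two with $F[\rho_n]=c$ for all $n$.
\end{theorem}

\begin{proof}
Consider densities $1+f(y)$, where $y=2\pi kx_1$ and $f$ is even, $2\pi$-periodic and of mean zero. With $z=\tau(2\pi k)^2$, the unclipped step acts on $f$ by a map $\Psi_z$ that does not depend on $k$:
\[
\widehat{\Psi_z(f)}(\ell)=e^{-z\ell^2}\sum_{q\ge0}\frac{(iaz\ell)^q}{q!}\,\big[(f')^q(1+f)^{1-q}\big]^\wedge(\ell)\,,\qquad\ell\ne0\,.
\]
Let $z_0$ be the larger root of $\lambda(z)=-1$. Then $\lambda'(z_0)>0$. The series converges uniformly in $A^1$ for complex $z$ near $z_0$ and small $f\in A^1$, so $\Psi$ is analytic there.

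Let $Sf=f(\cdot+\pi)$. The derivative of $\Psi_z-S$ at $f=0$ multiplies $\cos\ell y$ by $\lambda(z\ell^2)-(-1)^\ell$. For $\ell=1$ this factor has a simple zero at $z_0$. For $\ell\ge2$ it is bounded away from zero at $z_0$, because $-1<\lambda(4z_0)\le\lambda(z_0\ell^2)<0$.

Thus the kernel has dimension one, the range has codimension one, and the eigenvalue crosses zero transversally. Under these conditions the Crandall--Rabinowitz theorem~\cite[Theorem~1.7]{CR} gives solutions of $\Psi_z(f)=Sf$ with $f\ne0$, arbitrarily close to $(z_0,0)$. Fix one with $a\sqrt z\,|f'|/(1+f)<\eta$, so that clipping is inactive.

Take $\tau_k=z/(2\pi k)^2$, and let $\mu_0$ be the push-forward of $1+Sf$ under its drift map. Since $\Psi_z$ commutes with $S$, the iterates alternate between $1+f$ and $1+Sf$. Both have the same positive entropy, which does not depend on $k$.
\end{proof}

\section{Convergence above the threshold}

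\subsection{Positive data and arbitrarily small noise}

\begin{theorem}\label{thm:smooth}
Let the schedule be stable, let $\eta\in(0,\infty]$, and let $\mu_0\in C^{d+6}(\T^d)$ be a positive density. For all sufficiently small $\tau$,
\[
\sup_{n\ge0}\Big(\|\rho_n-\bar\rho_{t_n}\|_{L^\infty}+\sqrt\tau\,\|\nabla\rho_n-\nabla\bar\rho_{t_n}\|_{L^\infty}\Big)\le C\tau\,.
\]
In particular, this holds for constant steps with $\theta>\theta_*$.
\end{theorem}

We first treat the linear part of~\eqref{eqn:split}. Taylor's formula for the two semigroups gives, for every $r$,
\begin{equation}\label{eqn:consistency}
\big\|\big(\lambda_n+M_n-e^{(1+a_n)\tau\cL}\big)f\big\|_{H^{r-4}}\le C\tau^2\|f\|_{H^r}\,.
\end{equation}
The function on the left has mean zero. For a finite sequence $f=(f_n)$, let
\[
\|f\|_*=\sum_\xi(1+\sqrt z)\max_n|\hat f_n(\xi)|\,.
\]

\begin{lemma}\label{lem:linear}
Let the schedule be stable. Suppose that $f_{n+1}=(\lambda_n+M_n)f_n+g_n$ and $(1+\sqrt z)|\hat g_n(\xi)|\le\zeta\,\omega(\xi)$. For small $\tau$,
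\[
\|f\|_*\le C\Gamma\,,\qquad\text{where}\quad\Gamma=\|f_0\|_{A_\tau}+\sum_\xi\omega(\xi)\,,
\]
and $C$ does not depend on the length of the sequence.
\end{lemma}

\begin{proof}
We may assume $\Gamma<\infty$, so that $\|f\|_*<\infty$. Put $b(\xi)=(1+\sqrt z)\max_n|\hat f_n(\xi)|$. For $\xi\ne0$, summing~\eqref{eqn:decay} over $k$ gives at most $C/\zeta$. Also $(1+\sqrt z)e^{-z}\tau|\xi|/\zeta\le C/|\xi|$. Duhamel's formula therefore yields
\[
b(\xi)\le C(1+\sqrt z)|\hat f_0(\xi)|+C\omega(\xi)+\frac C{|\xi|}\big(b*|\widehat{\nabla U}|\big)(\xi)\,.
\]
Hence $\sum_{|\xi|>K}b(\xi)\le C\Gamma+\frac14\|f\|_*$ for a large fixed $K$.

For the remaining frequencies, use Duhamel's formula for $e^{t\cL}$ in $H^{-4}$. Each $g_n$ has mean zero and satisfies $\|g_n\|_{H^{-4}}\le C\tau\Gamma$. By~\eqref{eqn:consistency} and exponential decay,
\[
\max_n\|f_n\|_{H^{-4}}\le C\big(\Gamma+\tau\|f\|_*\big)\,.
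\]
The same bound, with a larger constant, holds for $\sum_{|\xi|\le K}b(\xi)$. For small $\tau$, the terms containing $\|f\|_*$ can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By the maximum principle for $\bar\rho_t/\rho^*$, the solution is bounded below uniformly in time. Thus $\bar\rho_t$ and $1/\bar\rho_t$ are uniformly bounded in $H^{d+6}$. The error $e_n=\rho_n-\bar\rho_{t_n}$ satisfies $\|e_0\|_{A_\tau}\le C\tau$. While clipping is inactive,
\[
e_{n+1}=(\lambda_n+M_n)e_n+g_n+N_n(\rho_n)\,,\qquad g_n=(\lambda_n+M_n)\bar\rho_{t_n}-\bar\rho_{t_{n+1}}\,.
\]
By~\eqref{eqn:consistency}, $g_n$ has mean zero and $|\hat g_n(\xi)|\le C\tau^2|\xi|^{-d-2}$. It therefore satisfies the hypothesis of Lemma~\ref{lem:linear} with $\omega(\xi)=C\tau(1+|\xi|)^{-d-1}$.

Suppose that $\|(e_n)_{n\le n_0}\|_*\le\sqrt\tau$. Sequences indexed by $n\le n_0$ form a Banach algebra under termwise multiplication, with the norm $\sum_\xi\max_n|\hat f_n(\xi)|$. The sequences $\bar\rho_{t_n}$, $\nabla\bar\rho_{t_n}$ and $1/\bar\rho_{t_n}$ are bounded in this algebra, independently of $n_0$. For small $\tau$, so are $\rho_n$, $\nabla\rho_n$ and $1/\rho_n$. Hence the sequence $v_n=-\sqrt\tau j_n[\rho_n]/\rho_n$ has norm at most $C\sqrt\tau$.

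It follows that clipping is inactive for $n\le n_0$. By~\eqref{eqn:Nbound}, $N_n(\rho_n)$ satisfies the hypothesis of Lemma~\ref{lem:linear} with $\sum\omega\le C\tau$. The lemma gives
\[
\|(e_n)_{n\le n_0+1}\|_*\le C\tau\le\sqrt\tau\,.
\]
Induction on $n_0$ completes the proof.
\end{proof}

By Lemma~\ref{lem:lambda}, stable schedules exist for every $\theta>0$. The deterministic particle flow can therefore be followed to any accuracy.

\begin{corollary}\label{cor:paths}
In the setting of Theorem~\ref{thm:smooth}, lift the particles to $\R^d$. Let $\bar X_t$ solve $\frac{d}{dt}\bar X_t=b_t(\bar X_t)$ with $b_t=-\nabla\ln(\bar\rho_t/\rho^*)$ and $\bar X_0=X_0$. Then
\[
\limsup_{\tau\to0}\ \E\max_{t_n\le T}|X_n-\bar X_{t_n}|^2\le C_T\,\theta\,,
\]
where $C_T$ does not depend on the schedule.
\end{corollary}

\begin{proof}
The theorem gives $|\nabla\ln\rho_n-\nabla\ln\bar\rho_{t_n}|\le C\sqrt\tau$. Hence
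\[
X_{n+1}=X_n+(t_{n+1}-t_n)b_{t_n}(X_n)+\tau\nabla\ln\bar\rho_{t_n}(X_n)+\sqrt{2\tau}Z_{n+1}+O(\tau^{3/2})\,.
\]
The field $b$ is bounded and Lipschitz in $(t,x)$, and $n\tau\le\theta T+s\tau$. Apply Doob's inequality to the accumulated noise, and then the discrete Gronwall inequality.
\end{proof}

\subsection{Rough data and nonlinear diffusion}
From now on the steps are constant. We write $h=a\tau$ and $\gamma=h+\tau=\tau/\theta$, so that $t_n=n\gamma$. The argument of this subsection applies to
\begin{equation}\label{eqn:general}
F[\rho]=\int f(\rho)+\int U\rho\,,\qquad0<\beta_0\le\beta(r):=rf''(r)\le1\,,
\end{equation}
with $f\in C^2(0,\infty)$. The KL divergence is the case $\beta\equiv1$. With $Q(r)=\int_0^r\beta$, the gradient flow is
\begin{equation}\label{eqn:nonlinear}
\partial_t\bar\rho=\Delta Q(\bar\rho)+\nabla\cdot(\bar\rho\nabla U)\,.
\end{equation}
The unclipped displacement is now $-\gamma\nabla\frac{\delta F}{\delta\rho}|_{\rho_n}+\tau\nabla\ln\rho_n$. In other words, we use~\eqref{eqn:scheme} with
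\[
j[\rho]=\big(\beta(\rho)/\theta-1\big)\nabla\rho+\rho\nabla U/\theta\,.
\]
For KL this is the same scheme as before. We abbreviate $j_n=j[\rho_n]$.

\begin{theorem}\label{thm:rough}
Let $\theta_*<\theta\le1$, and let $F$ be as in~\eqref{eqn:general}. There is $\eta_0=\eta_0(\theta,d,\beta_0)>0$ such that the following holds for the scheme clipped at any fixed level $\eta\in(0,\eta_0]$. For every probability density $\mu_0\in L^2(\T^d)$ and every $T<\infty$,
\begin{equation}\label{eqn:rough}
\lim_{\tau\to0}\ \sup_{t_n\le T}\|\rho_n-\bar\rho_{t_n}\|_{L^2}=0\,,
\end{equation}
where $\bar\rho$ is the unique solution of~\eqref{eqn:nonlinear} from $\mu_0$ in $C_tL^2\cap L^2_tH^1$.

If $F$ is the KL divergence, then~\eqref{eqn:rough} also holds with $T=\infty$, and
\begin{equation}\label{eqn:sampler}
\lim_{\tau\to0}\ \sup_{\mu_0\in\mathcal P(\T^d)}\ \limsup_{n\to\infty}F[\rho_n]=0\,.
\end{equation}
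\end{theorem}

For KL and $\theta<\theta_*$, Theorem~\ref{thm:generic} contradicts~\eqref{eqn:rough}, and Theorem~\ref{thm:period} contradicts~\eqref{eqn:sampler} for the uniform target. This is so at every clipping level. Hence $\theta_*$ cannot be lowered in either statement.

Write $\|\cdot\|$ for the $L^2$ norm, and set
\[
G=P_{\tau/2}\,,\qquad w_n=G\mu_n\,,\qquad\cD(w)=\sum_\xi\zeta\,|\hat w(\xi)|^2\,.
\]
Thus $w_n$ is the halfway density, and $\rho_n=Gw_n$.

\begin{lemma}\label{lem:key}
Let $0\le a<a_*$ and $0\le b<1$. For a measurable $g:\T^d\to[-b,a]$, define
\[
Bw=G\big(Gw+\tau\nabla\cdot(g\nabla Gw)\big)\,.
\]
Suppose $|\langle r,\phi\rangle|\le R\,\cD(\phi)^{1/2}$ for all $\phi\in L^2$. Then
\[
\|Bw+r\|^2\le\|w\|^2-c_0\cD(w)+C_0R^2\,,
\]
where $c_0,C_0>0$ depend only on $a$ and $b$.
\end{lemma}

\begin{proof}
The operator $B$ is bounded and self-adjoint, with $\langle w,Bw\rangle=\|Gw\|^2-\tau\int g|\nabla Gw|^2$. As quadratic forms, therefore,
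\[
e^{-z}(1-az)\le B\le e^{-z}(1+bz)\,.
\]
Since $a<a_*$ and $b<1$, this gives
\[
I+B\ge cI\,,\qquad c\,\cD(w)\le\langle w,(I-B)w\rangle\le C\,\cD(w)\,.
\]
By the spectral theorem, $I-B^2\ge c(I-B)$ and $B(I-B)B\le I-B$. Hence
\[
\|Bw\|^2\le\|w\|^2-c\,\cD(w)\,,\qquad\cD(Bw)\le C\,\cD(w)\,.
\]
Finally, $\|r\|\le R$ and $|\langle r,Bw\rangle|\le CR\,\cD(w)^{1/2}$. Expand the square and apply Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
\emph{Step 1: an energy inequality for all data.}
Let $\eta\le1$. For a smooth $\psi$, Taylor's formula gives
\begin{equation}\label{eqn:Taylor}
\int\psi\,d\mu_{n+1}=\langle\rho_n,\psi\rangle-\tau\langle\kappa_nj_n,\nabla\psi\rangle+\mathcal R_n(\psi)\,,
\end{equation}
where
\[
|\mathcal R_n(\psi)|\le\int\rho_n|u_n|^2\sup_{|y|\le\sqrt\tau}|\nabla^2\psi(x+y)|\,dx\,.
\]
For $|y|\le\sqrt\tau$, the heat kernel $p_t$ satisfies $p_{\tau/4}(x+y)\le2^{d/2}e\,p_{\tau/2}(x)$. Consequently,
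\[
\sup_{|y|\le\sqrt\tau}|\nabla^2G\phi(\cdot+y)|\le C_d\,P_{\tau/2}|\nabla^2P_{\tau/4}\phi|\,.
\]
Plancherel's theorem now yields
\begin{equation}\label{eqn:remainder}
|\mathcal R_n(G\phi)|\le C_d\,\tau^{-1}\big\|\rho_n|u_n|^2\big\|\,\cD(\phi)^{1/2}\,,\qquad\sqrt\tau\,\|\nabla G\phi\|\le\cD(\phi)^{1/2}\,.
\end{equation}
Clipping gives the pointwise bound $\rho_n|u_n|^2\le\eta\tau^{3/2}|j_n|$, which involves no division by $\rho_n$.

Take $\psi=G\phi$ in~\eqref{eqn:Taylor}. This gives $w_{n+1}=Bw_n+r$ as in Lemma~\ref{lem:key}, with
\[
g=\kappa_n\big(\beta(\rho_n)/\theta-1\big)\,,\qquad b=(1-\beta_0/\theta)_+\,,
\]
and
\[
R\le C_1\eta\,\cD(w_n)^{1/2}+C\sqrt\tau\,\|w_n\|\,,\qquad C_1=C_1(d,\theta)\,.
\]
Choose $\eta_0\le1$ so that $8C_0C_1^2\eta_0^2\le c_0$. Then
\begin{equation}\label{eqn:energy}
\|w_{n+1}\|^2\le(1+C\tau)\|w_n\|^2-\tfrac12c_0\,\cD(w_n)\,.
\end{equation}

Since $w_n$ is a probability density, $|\hat w_n|\le1$. For $1\le K\le\tau^{-1/2}$, this gives $\cD(w_n)\ge\tau K^2(\|w_n\|^2-CK^d)$. With $K$ large and fixed, and $\tau$ small, we obtain
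\begin{equation}\label{eqn:absorb}
\|w_{n+1}\|^2\le(1-\tau)\|w_n\|^2+C\tau\,.
\end{equation}
The constants in~\eqref{eqn:energy} and~\eqref{eqn:absorb} do not depend on $\mu_0$.

\emph{Step 2: compactness.}
For later use, we let the data depend on $\tau$ and assume only that $w_0\rightharpoonup\mu$ weakly in $L^2$ as $\tau\to0$. Let $\rho^\tau$, $j^\tau$ and $\kappa^\tau$ be the piecewise constant interpolants in time. By~\eqref{eqn:energy} and~\eqref{eqn:remainder},
\begin{equation}\label{eqn:bounds}
\sup_{t_n\le T}\|w_n\|^2+\sum_{t_n\le T}\Big(\cD(w_n)+\tau\|\nabla\rho_n\|^2+\tau\|j_n\|^2\Big)\le C_T\,.
\end{equation}
For a fixed smooth $\phi$, formula~\eqref{eqn:Taylor} with $\psi=P_\tau\phi$ gives
\[
\langle\rho_{n+1}-\rho_n,\phi\rangle=\tau\langle\rho_n,\Delta\phi\rangle-\tau\langle\kappa_nj_n,\nabla\phi\rangle+O\big(\tau^{3/2}(1+\|j_n\|)\big)\,.
\]
Hence $|\langle\rho^\tau_t-\rho^\tau_{t'},\phi\rangle|\le C_\phi(|t-t'|+\tau)^{1/2}$ on $[0,T]$. Along a subsequence, each Fourier coefficient therefore converges locally uniformly in time. The gradient bound in~\eqref{eqn:bounds} then gives $\rho^\tau\to\rho$ strongly in $L^2_{t,x}$, with $\rho\ge0$, $\rho\in L^2_tH^1$ and $\rho|_{t=0}=\mu$.

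We may also assume that $\theta(1-\kappa^\tau)j^\tau\rightharpoonup E$ in $L^2_{t,x}$. Since $\theta j_n=\nabla Q(\rho_n)-\theta\nabla\rho_n+\rho_n\nabla U$ and $Q$ is Lipschitz, the limit satisfies
\begin{equation}\label{eqn:defect}
\partial_t\rho=\Delta Q(\rho)+\nabla\cdot(\rho\nabla U-E)\,.
\end{equation}
In particular, $\partial_t\rho\in L^2_tH^{-1}$ and $\rho\in C_tL^2$.

\emph{Step 3: clipping does not affect the limit.}
Fix $\epsilon>0$. Within $\{\rho>2\epsilon\}$, the set $\{\kappa^\tau<1\}$ is contained in
\[
\{|\rho^\tau-\rho|>\epsilon\}\cup\{|j^\tau|>\epsilon\eta\tau^{-1/2}\}\,.
\]
The measure of this set tends to zero, while $j^\tau$ is bounded in $L^2_{t,x}$. So $E=0$ almost everywhere on $\{\rho>0\}$.

Let $\chi_\epsilon(r)=\min\{1,r/\epsilon\}$ and $\Theta_\epsilon(r)=\int_0^r\chi_\epsilon$. Test~\eqref{eqn:defect} with $\chi_\epsilon(\rho)\phi$, where $\phi\ge0$ is smooth and compactly supported in positive times. The gradient of this test function vanishes almost everywhere on $\{\rho=0\}$, so $E$ drops out. The chain rule gives
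\begin{align*}
&-\iint\Theta_\epsilon(\rho)\,\partial_t\phi+\iint\chi_\epsilon(\rho)\big(\nabla Q(\rho)+\rho\nabla U\big)\cdot\nabla\phi\\
&\qquad=-\iint\phi\,\chi_\epsilon'(\rho)\big(\beta(\rho)|\nabla\rho|^2+\rho\nabla U\cdot\nabla\rho\big)\le C\iint_{\{0<\rho<\epsilon\}}\phi\,|\nabla\rho|\,.
\end{align*}
Letting $\epsilon\to0$ shows that $\partial_t\rho-\Delta Q(\rho)-\nabla\cdot(\rho\nabla U)$ is a nonpositive distribution. By conservation of mass, it vanishes on test functions of $t$ alone. It is therefore zero.

Thus $\rho$ solves~\eqref{eqn:nonlinear}. The difference $e$ of two solutions with the same data satisfies
\[
\tfrac12\tfrac d{dt}\|e\|_{\dot H^{-1}}^2\le-\beta_0\|e\|^2+C\|e\|\,\|e\|_{\dot H^{-1}}\le C\|e\|_{\dot H^{-1}}^2\,.
\]
So the solution is unique, and the whole family converges to it.

\emph{Step 4: uniform strong convergence.}
We have $\|w_n-\rho_n\|^2\le\cD(w_n)$. By~\eqref{eqn:bounds}, the interpolant of $w_n$ also converges to $\bar\rho$ in $L^2_{t,x}$. By~\eqref{eqn:energy}, the step functions $(1+C\tau)^{-n}\|w_n\|^2$ are nonincreasing. They converge in $L^1_{\rm loc}$ to the continuous function $e^{-C\theta t}\|\bar\rho_t\|^2$.

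Monotonicity makes this convergence uniform on compact subsets of $(0,\infty)$. It is uniform up to $t=0$ if $w_0\to\mu$ strongly. Uniform convergence of the norms and of each Fourier coefficient, together with $\bar\rho\in C_tL^2$, gives uniform $L^2$ convergence of $w_n$ on the same sets. The same follows for $\rho_n=Gw_n$. Taking $w_0=G\mu_0$ proves~\eqref{eqn:rough}.

\emph{Step 5: long times for KL.}
By~\eqref{eqn:absorb}, $\sup_n\|w_n\|$ is bounded uniformly in $\tau$ when $\mu_0\in L^2$. For arbitrary $\mu_0$, $\limsup_n\|w_n\|$ is bounded uniformly in both $\tau$ and $\mu_0$.

Fix $T>0$. Consider any orbits with $\tau\to0$, and indices $k<n$ such that $t_n-t_k\to T$ and $\|w_k\|\le C_2$. Restart the scheme at step $k$, and pass to a subsequence with $w_k\rightharpoonup\mu$. Steps 2--4 give $\rho_n\to e^{T\cL}\mu$ in $L^2$. Hence
\[
\limsup\|\rho_n-\rho^*\|\le CC_2e^{-cT}\,.
\]
Also $\bar\rho_t\to\rho^*$ in $L^2$, and $F[\rho]\le C\|\rho-\rho^*\|^2$. Letting $T\to\infty$ proves both remaining assertions.
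\end{proof}

\subsection{Finitely many particles}
Because $\rho_n$ is a Gaussian convolution, the scheme can be run on particles without choosing a separate bandwidth. Draw $Y_0^1,\dots,Y_0^N$ independently from $\mu_0$, and set
\[
\rho_n^N=\frac1N\sum_{i=1}^NP_\tau\delta_{Y_n^i}\,,\qquad X_n^i=Y_n^i+\sqrt{2\tau}Z_n^i\,,\qquad Y_{n+1}^i=X_n^i+u_n(X_n^i)\,.
\]
Here $u_n$ is computed from the explicit Gaussian mixture $\rho_n^N$.

\begin{proposition}\label{prop:particles}
Let $F$ be the KL divergence on $\T^d$, let $\theta>\theta_*$ and $0<\eta\le\eta_0$, and let $\mu_0$ be smooth and positive. For small $\tau$ and all $N$,
\[
\max_{t_n\le T}\E\|\rho_n^N-\bar\rho_{t_n}\|_{L^2}^2\le C_T\Big(\tau+\frac1{N\tau^{1+d/2}}\Big)\,.
\]
\end{proposition}

The proof is another application of Lemma~\ref{lem:key} and is given in Appendix~\ref{app:particles}.

\subsection{The unclipped scheme on $\R^d$}\label{sec:Rd}
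When at least half of each step is noise, a convexity argument applies to all data.

\begin{theorem}\label{thm:Rd}
Let $\rho^*=e^{-U}$ be a probability density on $\R^d$, with $U\in C^2$ and $mI\preceq\nabla^2U\preceq LI$ for some $m\ge0$. Run the unclipped KL scheme from $\mu_0\in\mathcal P_2(\R^d)$, with constant steps $0\le h\le\tau$ and $\gamma=h+\tau\le1/(4L)$. Put $D_0=W_2^2(\mu_0,\rho^*)$. Then
\begin{equation}\label{eqn:Rd1}
\frac1n\sum_{k<n}F[\rho_k]\le\frac{D_0}{t_n}+2Ld\gamma\,.
\end{equation}
If $m>0$, then
\begin{equation}\label{eqn:Rd2}
W_2^2(\mu_n,\rho^*)\le e^{-mt_n/2}D_0+\frac{8Ld\gamma}m\,.
\end{equation}
For every solution $\nu_t$ of~\eqref{eqn:GF} with $\nu_0\in\mathcal P_2$ and $F[\nu_0]<\infty$,
\begin{equation}\label{eqn:Rd3}
W_2^2(\mu_n,\nu_{t_n})\le W_2^2(\mu_0,\nu_0)+\gamma\big(2F[\nu_0]+4LD_0+6Ld\,t_n\big)\,.
\end{equation}
In particular, $\max_{t_n\le T}W_2(\rho_n,\bar\rho_{t_n})\to0$ as $\tau\to0$, for every $\mu_0\in\mathcal P_2(\R^d)$ and $T<\infty$.
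\end{theorem}

\begin{proof}
Write $F=\cH+\cV$, with $\cH[\rho]=\int\rho\ln\rho$ and $\cV[\rho]=\int U\rho$. Let $\cI[\rho]=\int|\nabla\ln\rho|^2\rho$. We use three standard facts; see~\cite[Chapters~10--11]{AGS}.
\begin{itemize}
\item If $\cI[\rho]<\infty$ and $S$ is the optimal map from $\rho$ to $\nu$, then $\int\nabla\rho\cdot(S-\Id)\le\cH[\nu]-\cH[\rho]$.
\item The Fokker--Planck flow is nonexpansive in $W_2$, decreases $F$, and satisfies $\frac12\frac d{dt}W_2^2(\nu_t,\sigma)\le F[\sigma]-F[\nu_t]$. The heat flow has the same properties with $\cH$ in place of $F$.
\item Along the heat flow, $\frac d{dt}\cH=-\cI$, and $\cI$ is finite and nonincreasing for $t>0$.
\end{itemize}
The last fact gives $\cH[P_t\mu_n]\ge\cH[\rho_n]+(\tau-t)\cI[\rho_n]$ for $0<t\le\tau$. Integrating the second fact then gives the smoothing estimate (compare~\cite{MS})
\begin{equation}\label{eqn:heat}
W_2^2(\rho_n,\nu)\le W_2^2(\mu_n,\nu)+2\tau\big(\cH[\nu]-\cH[\rho_n]\big)-\tau^2\cI[\rho_n]\,.
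\end{equation}

Let $J_n=\int|\nabla U|^2\rho_n$. We have $u_n=-h\nabla\ln\rho_n-\gamma\nabla U$ and $\int\nabla\rho_n\cdot\nabla U=-\int\rho_n\Delta U\le0$. Hence $\int|u_n|^2\rho_n\le h^2\cI[\rho_n]+\gamma^2J_n$. Expanding $\int|\Id+u_n-S|^2\rho_n$ gives
\begin{equation}\label{eqn:explicit}
\begin{aligned}
W_2^2(\mu_{n+1},\nu)\le{}&(1-m\gamma)W_2^2(\rho_n,\nu)+2h\big(\cH[\nu]-\cH[\rho_n]\big)\\
&+2\gamma\big(\cV[\nu]-\cV[\rho_n]\big)+h^2\cI[\rho_n]+\gamma^2J_n\,.
\end{aligned}
\end{equation}
Since $h\le\tau$, the Fisher information in~\eqref{eqn:heat} absorbs the one in~\eqref{eqn:explicit}.

To bound $J_n$, note that $U(x-y)\le U(x)-y\cdot\nabla U(x)+L|y|^2/2$. This gives $\int e^{y\cdot\nabla U}\rho^*\le e^{L|y|^2/2}$. Averaging over $y\sim\mathcal N(0,I/(2L))$ yields $\int e^{|\nabla U|^2/(4L)}\rho^*\le2^{d/2}$. By the Gibbs variational inequality,
\begin{equation}\label{eqn:J}
J_n\le4LF[\rho_n]+2Ld\,.
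\end{equation}

Take $\nu=\rho^*$ in~\eqref{eqn:heat} and~\eqref{eqn:explicit}. Using $4L\gamma\le1$, we obtain
\[
W_2^2(\mu_{n+1},\rho^*)\le W_2^2(\mu_n,\rho^*)-m\gamma W_2^2(\rho_n,\rho^*)-\gamma F[\rho_n]+2Ld\gamma^2\,.
\]
Summation proves~\eqref{eqn:Rd1}. Since $W_2^2(\rho_n,\mu_n)\le2\tau d$, we also have $W_2^2(\rho_n,\rho^*)\ge\frac12W_2^2(\mu_n,\rho^*)-2\tau d$. Substituting and iterating proves~\eqref{eqn:Rd2}.

For~\eqref{eqn:Rd3}, add~\eqref{eqn:heat} with $\nu=\nu_{t_n}$, \eqref{eqn:explicit} with $\nu=\nu_{t_{n+1}}$, and
\[
W_2^2(\rho_n,\nu_{t_{n+1}})\le W_2^2(\rho_n,\nu_{t_n})+2\gamma\big(F[\rho_n]-F[\nu_{t_{n+1}}]\big)\,.
\]
The terms $\cH[\rho_n]$ and $\cV[\rho_n]$ cancel, leaving
\[
W_2^2(\mu_{n+1},\nu_{t_{n+1}})\le W_2^2(\mu_n,\nu_{t_n})+2\tau\big(\cH[\nu_{t_n}]-\cH[\nu_{t_{n+1}}]\big)+\gamma^2J_n\,.
\]
The entropy terms telescope. Since $\frac d{dt}\cV[\nu_t]\le Ld$ and $F\ge0$, we have $\cH[\nu_0]-\cH[\nu_t]\le F[\nu_0]+Ld\,t$. By~\eqref{eqn:Rd1} and~\eqref{eqn:J}, $\gamma^2\sum_{k<n}J_k\le4L\gamma(D_0+d\,t_n)$. This proves~\eqref{eqn:Rd3}.

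For the last assertion, take $\nu_0=P_\epsilon\mu_0$ and use nonexpansiveness. Let $\tau\to0$, and then $\epsilon\to0$.
\end{proof}

\section{Conclusion and Future Work}
Any amount of Gaussian noise removes the loss of derivatives in forward Euler. With constant steps on the torus, however, convergence fails generically below the noise fraction $\theta_*$ and holds above it. For the clipped scheme, the same number governs smooth and merely square-integrable data. Variable steps lower the required fraction to any positive value for smooth positive data.

We have not settled the following questions.
\begin{enumerate}
\item \textbf{Rough data without clipping.} Theorem~\ref{thm:rough} uses clipping, and Theorem~\ref{thm:Rd} requires $\theta\ge1/2$. We do not know whether the unclipped scheme converges from all data for $\theta_*<\theta<1/2$. The endpoint $\theta=\theta_*$ is also open.
\item \textbf{The weak limit below the threshold.} Our lower bounds are in total variation and KL divergence, and they do not exclude convergence in $W_2$. Persistent oscillations move particles by order $\sqrt\tau$ per step, so they may change the effective diffusion coefficient.
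\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:particles}}\label{app:particles}

Let $w_n=\frac1N\sum_iG\delta_{Y_n^i}$ and $e_n=w_n-\bar\rho_{t_n}$, and write $\rho_n$ for $\rho_n^N=Gw_n$. Let $\E_n$ denote conditional expectation given $Y_n^1,\dots,Y_n^N$. The new particles are conditionally independent. Therefore
\begin{equation}\label{eqn:variance}
\E_nw_{n+1}=G(\Id+u_n)_\#\rho_n\,,\qquad\E_n\|w_{n+1}-\E_nw_{n+1}\|^2\le\frac{\|G\delta_0\|^2}N\le\frac C{N\tau^{d/2}}\,.
\end{equation}
Similarly, $\E\|e_0\|^2\le C\tau^2+C/(N\tau^{d/2})$.

For KL the flux is linear, so $j_n=\bar j+\tilde j$ with $\bar j=j[G\bar\rho_{t_n}]$ and $\tilde j=j[Ge_n]$. Smoothness and positivity give $|\bar j|\le K$ and $G\bar\rho_{t_n}\ge c_1>0$. They also give
\[
\bar\rho_{t_{n+1}}=G\big(G\bar\rho_{t_n}+\tau\nabla\cdot\bar j\big)+O_{L^2}(\tau^2)\,.
\]
This residual has mean zero, so it contributes at most $C\tau^{3/2}$ to the constant $R$ of Lemma~\ref{lem:key}.

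We have $\kappa_nj_n-\bar j=\kappa_n\tilde j-(1-\kappa_n)\bar j$. Where $\kappa_n<1$,
\[
c_1-|Ge_n|\le\rho_n<\eta^{-1}\sqrt\tau\,(K+|\tilde j|)\,.
\]
For small $\tau$, it follows that
\[
\|(1-\kappa_n)\bar j\|\le C\big(\|Ge_n\|+\sqrt\tau\|\tilde j\|\big)\le C\|e_n\|\,.
\]
Next, $\rho_n|u_n|^2\le\min\{\eta\tau^{3/2}|j_n|,\ \tau^2|j_n|^2/\rho_n\}$. Distinguish three cases: $|\tilde j|\ge K$; $|\tilde j|<K$ and $\rho_n<c_1/2$; $|\tilde j|<K$ and $\rho_n\ge c_1/2$. They give, respectively, the three terms of
\[
\rho_n|u_n|^2\le2\eta\tau^{3/2}|\tilde j|+C\tau^{3/2}|Ge_n|+C\tau^2\,.
\]
By~\eqref{eqn:Taylor} and~\eqref{eqn:remainder}, we obtain $\E_ne_{n+1}=Be_n+r$, with $g=a\kappa_n$ and
\[
R\le2C_1\eta\,\cD(e_n)^{1/2}+C\sqrt\tau\,\|e_n\|+C\tau\,.
\]
Lemma~\ref{lem:key} and the choice of $\eta_0$ give $\|\E_ne_{n+1}\|^2\le(1+C\tau)\|e_n\|^2+C\tau^2$. Add the variance in~\eqref{eqn:variance}, and apply Gronwall's inequality over $n\le T/\tau$ steps. Finally, use $\|\rho_n-\bar\rho_{t_n}\|\le\|e_n\|+C\tau$. \qed

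\end{document}
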